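# Resilient Sequential Submodular Maximization: Myopic Play Achieves 1 − κ/2, and Anything Better Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** In resilient sequential maximization, introduced by Tzoumas, Jadbabaie, and Pappas, a designer selects a few elements at each of $T$ steps and an attacker removes some of them. For monotone submodular objectives of curvature $\kappa$, the known guarantee is $(1-\kappa)^4$ times the value of the game. We determine the optimal guarantee for a bounded number of removals per step. A policy that never looks ahead achieves $1-\kappa/2$, up to an arbitrarily small loss, in polynomial time. Our main result is that achieving $1-\kappa/2+\varepsilon$ is PSPACE-hard, for every $\kappa>0$ and $\varepsilon>0$. This holds for weighted coverage objectives with a constant number of elements per step. Thus the complexity of the game jumps at one ratio, from constantly many evaluations per step to that of optimal play. We also show that the best ratio without feedback is exactly $1-\kappa$.

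## I. Introduction

Many scheduling tasks commit to a few resources at a time, and learn only afterwards which of them worked:

- *Area monitoring:* which cameras should be switched on in each period, if some will be jammed?
- *Field estimation:* which sensors should transmit in each slot, if some packets will be blocked?
- *Data collection:* which sources should be queried each day, if some will withdraw their data?

Without failures, these tasks ask for

$$\max_{A_1\subseteq V_1}\cdots\max_{A_T\subseteq V_T} f(A_1\cup\dots\cup A_T),\qquad |A_t|=\alpha_t, \tag{1}$$

where $f$ is monotone and submodular. Here planning pays. Step-by-step greedy selection guarantees $1/2$ [3]. Optimizing over the whole horizon guarantees $1-1/e$ [4], and essentially $1-\kappa/e$ at curvature $\kappa$ [5].

Tzoumas, Jadbabaie, and Pappas [1] added an attacker who removes up to $\beta_t$ elements after each selection:

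$$f^\star=\max_{A_1}\min_{B_1\subseteq A_1}\cdots\max_{A_T}\min_{B_T\subseteq A_T} f\Big(\bigcup_t A_t\setminus B_t\Big),\qquad |A_t|=\alpha_t,\ |B_t|\le\beta_t. \tag{2}$$

Their algorithm reacts to past removals but does not plan for later steps. It guarantees $(1-\kappa)^4f^\star$, which is zero for typical coverage objectives. The journal version [2] has the same a priori bound for $T>1$ and leaves its tightness open. Two questions remain: what is gained by reacting to the attacker, and what more can be gained by planning against it?

**Contributions.**

- (*Algorithm*) A myopic policy guarantees $1-\kappa/2\ge 1/2$ for every horizon. With an arbitrarily small loss, it runs in polynomial time whenever the $\beta_t$ are bounded (Theorem 1).
- (*Planning is intractable*) Any constant improvement is PSPACE-hard, even with a constant number of elements per step (Theorem 2). This is the main result. Improvement remains NP-hard when the removals are an arbitrarily small fraction of each selection (Proposition 1).
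- (*Feedback is necessary*) The best ratio of a policy that ignores the removals is $1-\kappa$, whatever its running time (Proposition 2).

**Related work.** For $T=1$, constant ratios are known when few elements are removed [6], [7]. In particular, $1-1/e$ is asymptotically achievable for a constant number of removals [6]. Theorem 2 shows that this does not extend to long horizons. Tang [8] analyzes a worst-case greedy policy in a related adaptive model, obtaining $1/2$ under a matroid constraint. The proof of Theorem 1 combines that style of argument with the decomposition of [5] and the scaled greedy rule of [9].

Exact PSPACE-completeness is known for many multi-stage robust problems [11]. PSPACE-hardness within *some* constant is known for quantified satisfiability [12] and for optimal online matching policies [13]. Those constants are not matched by algorithms. A tight PSPACE threshold is known for set cover reconfiguration [14], a one-player problem. We know of no earlier tight threshold for (2). The sources of our proof techniques are given in Section V.

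**Notation.** We write $[n]=\{1,\dots,n\}$, $f(v)=f(\{v\})$, and $f(X\mid Y)=f(X\cup Y)-f(Y)$.

## II. Resilient Sequential Submodular Maximization

**Definition 1 (Monotone submodular and coverage functions).** A function $f:2^V\to\mathbb R$ with $f(\emptyset)=0$ is *monotone submodular* if $f(v\mid X)\ge f(v\mid Y)\ge0$ for all $X\subseteq Y$ and $v\in V$. It is a *weighted coverage function* if each element covers a listed set of points with nonnegative rational weights, and $f(X)$ is the weight covered by $X$.

**Problem 1.** We are given disjoint sets $V_1,\dots,V_T$ with union $V$, a monotone submodular $f:2^V\to\mathbb R$, and integers $0\le\beta_t\le\alpha_t\le|V_t|$ with $\alpha_t\ge1$. The task is to play the designer's side of (2), with $A_t\subseteq V_t$. Both players see all earlier moves.

A *policy* maps the instance and the history to the next selection, possibly at random. It has *ratio* $c$ if, against every attacker, the expected value of the surviving elements is at least $cf^\star$. It is *open-loop* if its selections do not depend on the removals.

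The designer knows $f$ in advance, and the benchmark $f^\star$ has no knowledge of future removals. Ratio $1$ is therefore achievable in polynomial space, and the only obstacle is computation.

## III. A Myopic Algorithm for Problem 1

Let $\kappa\le1$ be an upper bound on the curvature of $f$ (Definition 2), and put

$$w(S)=(1-\kappa)\sum_{v\in S}f(v),\qquad g=f-w.$$

### A. Intuition behind Algorithm 1

Later selections cannot duplicate value gained in the additive part $w$, but they can duplicate value gained in $g$. The algorithm therefore counts gains in $w$ fully and gains in $g$ by half. It then protects this score against the current attack only.

> **Algorithm 1.** Parameters: $\kappa$ and $\eta\in[0,1)$. Set $R_0=\emptyset$. For $t=1,\dots,T$:
>
> 1. Define $F_t(S)=\tfrac12 g(S\mid R_{t-1})+w(S)$ for $S\subseteq V_t$.
> 2. If $\beta_t>\eta\alpha_t$, find by enumeration a set $A_t$ of size $\alpha_t$ maximizing $\min_{B\subseteq A_t,\,|B|=\beta_t}F_t(A_t\setminus B)$.
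> 3. Otherwise start from $A_t=\emptyset$, and $\alpha_t$ times add an element $v\in V_t\setminus A_t$ maximizing
> $$\operatorname{dens}(v,A_t)=\min_{U\subseteq A_t}\frac{F_t(U\cup\{v\})}{|U|+1}.$$
> 4. Play $A_t$. Let $S_t$ be any $\alpha_t-\beta_t$ of the survivors, and set $R_t=R_{t-1}\cup S_t$.

### B. Description of the steps

Line 2 examines at most $(2|V_t|)^{\alpha_t}$ pairs of sets. For $\eta>0$ it is used only when $\alpha_t<\beta_t/\eta$.

Line 3 handles large selections. It keeps the value per element high in every subset of $A_t$, so that no small removal does much harm. Each density is computed by the discrete Newton method with $O(\alpha_t)$ submodular minimizations, each of which takes polynomial time [15].

## IV. Performance Guarantees and Their Optimality

### A. Curvature

**Definition 2 (Curvature [10]).** The curvature of $f$ is

$$\kappa_f=1-\min_{v:\,f(v)>0}\frac{f(v\mid V\setminus\{v\})}{f(v)}.$$

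If $\kappa_f\le\kappa$, then $g$ is monotone submodular. Also $g\le\kappa f$, because $f(S)\le\sum_{v\in S}f(v)$.

### B. Performance of Algorithm 1

**Theorem 1.** *Suppose $\kappa_f\le\kappa$.*

1. *(Approximation) Against every attacker, Algorithm 1 obtains at least $(1-\eta)(1-\kappa/2)f^\star$.*
2. *(Running time) It runs in polynomial time if the $\alpha_t$ are bounded, or if $\eta>0$ is fixed and the $\beta_t$ are bounded, or if $\beta_t\le\eta\alpha_t$ for all $t$.*

In particular, when the $|V_t|$ are bounded, $\eta=0$ gives ratio $1-\kappa/2$ with constantly many evaluations of $f$ per step.

### C. The limit of planning

**Theorem 2 (Main result).** *For every rational $\kappa\in(0,1]$ and every $\varepsilon>0$ there are a constant $K$ and a polynomial-time map from quantified Boolean formulas $\Phi$ to instances of Problem 1 with these properties. The objective is a weighted coverage function with $\kappa_f\le\kappa$, all $|V_t|\le K$, and:*

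1. *If $\Phi$ is true, then $f^\star\ge2-\varepsilon$.*
2. *If $\Phi$ is false, a randomized polynomial-time attacker holds every policy to expected value at most $2-\kappa+\varepsilon$. In particular, $f^\star\le2-\kappa+\varepsilon$.*

*Consequently, black-box access to any policy with ratio $1-\kappa/2+2\varepsilon$ on these instances suffices to decide every PSPACE language in randomized polynomial time.*

**Proposition 1 (Small attack fractions).** *For every rational $\kappa\in(0,1]$ and all $\varepsilon,\eta>0$, ratio $1-\kappa/2+\varepsilon$ is NP-hard to achieve on weighted coverage instances with $\kappa_f\le\kappa$, bounded $|V_t|$, and $\beta_t\le\eta\alpha_t$ for all $t$.*

**Proposition 2 (Open-loop policies).** *On instances with $\kappa_f\le\kappa$, selecting the $\alpha_t$ elements of largest individual value has ratio $1-\kappa$. No open-loop policy has a larger ratio.*

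**Stronger solvers do not help.** No randomized polynomial-time policy improves on $1-\kappa/2$ by a constant unless BPP = PSPACE. Allow the policy to call an exact integer programming solver, or an oracle for any fixed level of the polynomial hierarchy. It still cannot improve the ratio unless that hierarchy equals PSPACE.

**Estimation objectives.** View each point $p$ of a coverage instance as an independent standard Gaussian, measured with noise variance $1/M$ by every element that covers it. If $p$ is covered $n_p$ times, its variance drops by $1-1/(1+Mn_p)$. The weighted drop in estimation error thus lies between $\frac{M}{M+1}f$ and $f$. So beating $1/2$ is also PSPACE-hard for this sensor scheduling objective.

**Summary of theoretical results.**

| Setting | Optimal ratio | Obstacle |
|---|---|---|
| No attacker [5] | $1-\kappa/e$ | number of value queries |
| Attacker, with feedback | $1-\kappa/2$ | PSPACE-hardness |
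| Attacker, open loop | $1-\kappa$ | lack of information |

In the last two rows, the ratio can be approached under every fixed bound on the $\beta_t$. It is optimal in the limit as that bound grows.

## V. The Hard Instances

This section outlines the proof of Theorem 2. The details are in Appendices B and D.

The game consists of a *debate* followed by an *audit*, each worth $1$ on its own. Every audit step inspects constantly many debate steps. The attacker may cover again any pattern that is far from all patterns of an honest debate. If $\Phi$ is true, the designer debates honestly, the two phases barely overlap, and the value is about $2$. If $\Phi$ is false, the attacker duplicates almost the whole debate, and the value is about $2-\kappa$.

The tight ratio requires more than catching a cheating designer with some probability, as in [12]. Almost every inspected pattern must differ from every honest pattern *almost everywhere*. Three ingredients achieve this.

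1. *Both players write on the same elements.* If they had separate steps, the designer could replay its half of an honest debate against an imaginary opponent. Lemma 2 makes each pair of survivors carry a symbol from both players.
2. *Slight agreement can be decoded.* Lemma 3 encodes messages so that two agreeing symbols almost always reveal part of one of a few valid messages. This is a form of decodable proof [20], [21]. We prove the version we need, using ideas from direct product testing [22], [23].
3. *A few faithful rounds expose a lie.* The designer runs the interactive proof for PSPACE [16], [17] against every challenge it may have heard. It merges its claims along curves, as in [24], so their number stays polynomial. Following several candidate conversations at once is an idea from list decoding for interactive communication [25].

The audit adapts the multi-prover test behind Feige's hardness result for coverage [26].

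## VI. Concluding Remarks and Future Work

For a bounded number of removals per step, feedback halves the worst-case loss from $\kappa$ to $\kappa/2$. Reducing it further by a constant is as hard as solving the game.

The constant $K$ in Theorem 2 grows as $\varepsilon$ shrinks, and the budgets vary between steps. The optimal ratio under one particular bound, such as $\beta_t\le1$, remains open. Also, Theorem 1 does not give ratio $1-\kappa/2$ in polynomial time when $\beta_t$ is both unbounded and a large fraction of $\alpha_t$.

## Appendix A. Notation and Cited Results

Distance between strings means relative Hamming distance. For a sequence $(v_h)$ and an index set $I$, we write $v_I=(v_h)_{h\in I}$.

**Fact 1 (Arithmetization [16], [17]).** For a quantified Boolean formula $\Phi$ there are integers $m,J,d\ge1$, polynomial in $|\Phi|$, with the following property. Over every finite field $\mathbb F$ there are polynomials $P_0,\dots,P_J:\mathbb F^m\to\mathbb F$ of total degree at most $d$ such that:

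- $P_0$ is identically $1$ if $\Phi$ is true, and identically $0$ otherwise.
- $P_J$ can be evaluated in polynomial time.
- For $j<J$, we have $P_j(z)=\operatorname{op}_j\big(z,P_{j+1}(z^0),P_{j+1}(z^1)\big)$. Here $\operatorname{op}_j$ is computable in polynomial time, and $z^0,z^1$ are obtained from $z$ by setting one coordinate, determined by $j$, to $0$ and to $1$.

The operations are the two quantifiers and linearization.

**Fact 2 (PCPs of proximity [18], [19]).** For every finite alphabet $\Gamma$ with $|\Gamma|\ge2$ and every $\theta>0$, there are $\nu>0$ and a polynomial-time algorithm as follows. Given a circuit recognizing $L\subseteq\Gamma^M$, it outputs a list of three-variable constraints over $\Gamma$, on input variables $[M]$ and auxiliary variables. Every word in $L$ extends, in polynomial time, to an assignment satisfying all constraints. If an assignment violates at most a $\nu$ fraction of the constraints, its input part is within distance $\theta$ of $L$.

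This follows from the usual Boolean statement by writing each symbol in binary and dividing $\theta$ by $\lceil\log_2|\Gamma|\rceil$.

**Fact 3 (Fingerprints).** For every $\varphi\in(0,1)$, binary strings of a given length have a polynomial-length code $X\mapsto(\operatorname{fp}_y(X))_y$, over an alphabet depending only on $\varphi$, in which distinct codewords agree on at most a $\varphi$ fraction of coordinates. Encoding, and inversion on codewords, take polynomial time. A Reed–Solomon code concatenated with a Hadamard code over a large constant field has these properties.

**Fact 4 (Label cover [27], [28]).** A projection game is a bipartite graph with a map from left labels to right labels on each edge. Its value is the largest fraction of edges whose maps are respected by one labelling of the vertices. For every $\delta>0$, with label sets of constant size, it is NP-hard to distinguish value $1$ from value at most $\delta$.

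## Appendix B. Preliminary Lemmas

**Lemma 1 (One step of Algorithm 1).** *Fix a play of Algorithm 1 and a step $t$. Every $A^\star\subseteq V_t$ of size $\alpha_t$ has a subset $O$ of size $\alpha_t-\beta_t$ with*

$$\tfrac12g(O\mid R_t)+w(O)\le\frac{F_t(S_t)}{1-\eta}.$$

*Proof.* Drop the subscript $t$ from $F,A,S,\alpha,\beta$. If line 2 was used, let $O$ minimize $F$ among subsets of $A^\star$ of the stated size. The left side is then at most $F(O)\le F(S)$.

Suppose line 3 was used. The selected densities are nonincreasing; let $\theta$ be the last one. Considering the last-added element of any nonempty $X\subseteq A$ gives

$$F(X)\ge\theta|X|\qquad(X\subseteq A). \tag{3}$$

Hence $H(X)=F(X)-\theta|X\cap A|$ is nonnegative on all subsets of $V_t$. It is also submodular, and therefore subadditive. By the last greedy choice, each $v\in V_t\setminus A$ has a set $U_v\subseteq A$ with $H(U_v\cup\{v\})\le\theta$.

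Since $|A\setminus S|=\beta$, we can choose $O\subseteq A^\star$ of size $\alpha-\beta$ disjoint from $A\setminus S$. Then $O\setminus S$ is disjoint from $A$. Put $X=\bigcup_{v\in O\setminus S}(U_v\cup\{v\})$, so that $H(X)\le\theta|O\setminus S|$. Submodularity and (3) give

$$F(O\mid S)\le F(X)-F(X\cap S)\le H(X)+\theta|X\cap A|-\theta|X\cap S|\le\theta|O\setminus S|+\theta\beta.$$

Since $|O\setminus S|=|S\setminus O|$,

$$\tfrac12g(O\mid R_t)+w(O)=F(O\mid S)+w(O\cap S)\le F(S\setminus O)+w(O\cap S)+\theta\beta\le F(S)+\theta\beta.$$

By (3), $\theta\le F(S)/(\alpha-\beta)$. The last expression is thus at most $\frac{\alpha}{\alpha-\beta}F(S)\le F(S)/(1-\eta)$. ∎

**Lemma 2 (A two-way channel).** *For every $r\ge3$ and finite $\Sigma$, there are a finite set $U$ and a colouring of its pairs by $\Sigma$ with the following property. For every $A\subseteq\Sigma\times U$ of size $|U|$ and every $b\in\Sigma$, the set $A$ contains some $\{a\}\times Q$ where $|Q|=r$ and all pairs in $Q$ have colour $b$.*

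*Proof.* Some fibre $\{a\}\times U$ contains at least $|U|/|\Sigma|$ elements of $A$. It therefore suffices that every subset of $U$ of at least that size contain an $r$-clique of every colour.

Colour the pairs uniformly and independently. By Turán's theorem, a maximal family of edge-disjoint $r$-cliques in such a subset has $\Omega(|U|^2)$ members. The probability that none is entirely of colour $b$ is $e^{-\Omega(|U|^2)}$. For large $|U|$, a union bound over the at most $2^{|U|}|\Sigma|$ choices of subset and colour finishes the proof. ∎

For the next lemma, let $\mathcal P$ be a set of *positions*. A *probe* consists of a position and a map from $\Sigma$ to a finite set of *labels*. It *reads* a label from a symbol by applying the map. It reads from a string in $\Sigma^{\mathcal P}$ by reading the symbol at its position. Each label has a *value* in $\Gamma$.

**Lemma 3 (Decodable proofs).** *Fix $\delta\in(0,1)$ and a finite alphabet $\Gamma$ with $|\Gamma|\ge2$. There are a finite alphabet $\Sigma$ and a polynomial-time algorithm as follows. Given a circuit recognizing a nonempty $L\subseteq\Gamma^M$, it lists a set $\mathcal P$, a distribution of keys $u$, and a distribution $\mathcal D_{u,x}$ of probes for each key $u$ and index $x\in[M]$, such that:*

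*(a) Each $W\in L$ has an encoding $E(W)\in\Sigma^{\mathcal P}$, computable in polynomial time. All probes in the support of $\mathcal D_{u,x}$ read the same label from $E(W)$, and its value is $W_x$.*

*(b) Each $\sigma\in\Sigma^{\mathcal P}$ has a set $\operatorname{List}(\sigma)\subseteq L$ of at most $4/\delta$ words with the following property. Draw a uniform $x$, an independent key $u$, and two independent probes from $\mathcal D_{u,x}$. With probability at most $\delta$, they read the same label from $\sigma$ and its value lies outside $\{W_x:W\in\operatorname{List}(\sigma)\}$.*

It matters below that the list size does not depend on $\Gamma$.

*Proof.* Apply Fact 2 with $\theta=\delta/16$. Put $\zeta=\min(\nu/8,\delta/64)$ and $s=\lceil24/(\zeta^2\delta)\rceil$, and let $k$ be a large constant. Here $o(1)$ denotes a quantity that tends to $0$ as $k\to\infty$, at a rate depending only on $\delta$ and $\Gamma$.

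*Step 1: construction.* A *test* $c$ is a constraint together with an index in $[M]$. It has four *slots*: $c(1),c(2),c(3)$ are the constraint's variables, and $c(4)$ is the input variable with that index. A position is a tuple $C=(c_1,\dots,c_k)$ of tests. Let $\Sigma=(\Gamma^4)^k$, so that a symbol gives an answer for each of the $4k$ slots. When the answers for a test violate its constraint, probes first replace them by fixed answers that satisfy it.

Consider the following experiment. Draw $C$ uniformly, and draw distinct uniform indices $i_0,\dots,i_{2s}\in[k]$. Let $j_0=4$, and draw $j_1,\dots,j_{2s}\in[4]$ uniformly and independently. Let $v_h=c_{i_h}(j_h)$, and let $b_h$ be the answer for that slot in the symbol $\sigma(C)$. The $v_h$ are independent, and $v_0$ is uniform in $[M]$.

The key is $u=v_{[s]}$. A probe from $\mathcal D_{u,x}$ is a draw of $C$ and $(i_h,j_h)_{0\le h\le s}$ conditioned on $v_{[s]}=u$ and $v_0=x$. It reads the label $(b_0,\dots,b_s)$, whose value is $b_0$. Define $E(W)$ by answering every slot according to a satisfying assignment that extends $W$. This proves (a). For (b), fix $\sigma$.

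*Step 2: extra variables reveal little.* For $G\subseteq\mathcal P$ and $I\subseteq I'\subseteq\{0,\dots,2s\}$, we claim

$$\mathbb E\sum_{b\in\Gamma^I}\Big|\Pr[C\in G,\,b_I=b\mid v_{I'}]-\Pr[C\in G,\,b_I=b\mid v_I]\Big|=o(1). \tag{4}$$

Fix $b$ and call the event $\mathcal E$. Starting from $I$, add the indices of $I'\setminus I$ one at a time. When adding $h$, let $\mathcal G$ be the collection of triples $(i_{h'},j_{h'},c_{i_{h'}})$ for the indices $h'$ already present. Given $\mathcal G$, the event $\mathcal E$ is a function of the remaining tests. These are independent, and there are at least $k-2s$ of them. By orthogonality, the conditional variances of $\Pr[\mathcal E\mid\mathcal G,c_i]$, over the remaining $i$, sum to at most $1$. Hence

$$\mathbb E\big(\Pr[\mathcal E\mid\mathcal G,i_h,j_h,c_{i_h}]-\Pr[\mathcal E\mid\mathcal G]\big)^2\le\frac1{k-2s}.$$

Take the conditional expectation of this difference given $v_h$ and the variables already present. Since $v_h$ is independent of $\mathcal G$, the result is exactly the change in the conditional probability of $\mathcal E$ caused by adding $v_h$. By Jensen's inequality, its expected absolute value is at most $(k-2s)^{-1/2}$. Summing over $h$ and $b$ gives (4).

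*Step 3: agreement yields an assignment.* An assignment $a$ *explains* $C$ if it agrees with the answers in $\sigma(C)$ on all but at most a $\zeta$ fraction of the slots. For $G\subseteq\mathcal P$ and $0\le h\le s$, define

$$\mu_h(b)=\Pr[C\in G,\,b_{[h]}=b\mid v_{[h]}],\qquad p_h(G)=\mathbb E\sum_b\mu_h(b)^2.$$

We claim that if $p_s(G)\ge\delta/2$, then some assignment explains a subset of $G$ of measure at least $\delta/4$ in $\mathcal P$.

Given $v_{[h]}$ and $b$, define an assignment $a_b$ by letting $a_b(v)$ maximize $\mu_{h+1}(b,\cdot)$ when $v_{h+1}=v$. Put

$$e_h(b)=\Pr[C\in G,\ b_{[h]}=b,\ b_{h+1}\ne a_b(v_{h+1})\mid v_{[h]}],\qquad \Delta_h=\mathbb E\sum_b\mu_h(b)e_h(b).$$

We have

$$\sum_{b'}\mu_{h+1}(b,b')^2\le\Big(\sum_{b'}\mu_{h+1}(b,b')\Big)\max_{b'}\mu_{h+1}(b,b').$$

Sum over $b$ and take expectations. By (4), replacing the first factor by $\mu_h(b)$ costs $o(1)$. Given $v_{[h]}$, the second factor has mean $\mu_h(b)-e_h(b)$. Thus $p_{h+1}\le p_h-\Delta_h+o(1)$. Since $p_0\le1$, some $h<s$ satisfies

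$$\Delta_h\le1/s+o(1),\qquad p_h\ge\delta/2-o(1).$$

Fix this $h$ and let $I=\{s+1,\dots,2s\}$. Let $\mathcal N(a)$ be the event that $b_l\ne a(v_l)$ for at most $\zeta s/2$ indices $l\in I$. Each $l\in I$ is exchangeable with $h+1$, so Markov's inequality gives

$$\Pr[C\in G,\ \mathcal N(a_b)\mid v_{[h]}]\ge\mu_h(b)-2e_h(b)/\zeta.$$

Multiply by $\mu_h(b)$, sum over $b$, and use $\sum_b\mu_h(b)\le1$. Choosing the best $b$ for each $v_{[h]}$ gives an assignment $a$, depending only on $v_{[h]}$, with

$$\Pr[C\in G,\ \mathcal N(a)]\ge p_h-2\Delta_h/\zeta.$$

The left side is the expected sum of $\Pr[C\in G,\,b_I=b\mid v_{[h]\cup I}]$ over those $b\in\Gamma^I$ that differ from $a(v_I)$ in at most $\zeta s/2$ places. By (4), conditioning on $v_I$ alone changes it by $o(1)$. Since $v_{[h]}$ and $v_I$ are independent, averaging over $v_{[h]}$ now gives a *fixed* assignment $a$ with

$$\Pr[C\in G,\ \mathcal N(a)]\ge\frac\delta2-\frac2{\zeta s}-o(1).$$

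Suppose $a$ does not explain $C$. Given $C$, the number of disagreements in $I$ has mean above $\zeta s$. Its variance is at most $s/4$, because sampling without replacement gives nonpositive covariances. So $\Pr[\mathcal N(a)\mid C]\le1/(\zeta^2s)$ by Chebyshev's inequality. The explained part of $G$ therefore has measure at least $\delta/2-3/(\zeta^2s)-o(1)\ge\delta/4$.

*Step 4: the list.* Start with $G=\mathcal P$. While $p_s(G)\ge\delta/2$, take an assignment from Step 3 and delete from $G$ the positions it explains. This produces at most $4/\delta$ assignments.

If $a$ explains $C$, it violates at most a $4\zeta\le\nu/2$ fraction of the constraints in $C$. For an assignment violating more than a $\nu$ fraction of all constraints, this happens on $o(1)$ of the positions. So each of our assignments violates at most a $\nu$ fraction. Its input part is then within distance $\delta/16$ of a word in $L$. Let $\operatorname{List}(\sigma)$ contain one such word for each assignment.

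By (4), the probability that both probes lie in the final $G$ and read the same label is at most $p_s(G)+o(1)\le\delta/2+o(1)$.

Now consider one probe at a deleted position $C$, explained by an assignment $a$ with word $W$. Given $C$, the index $i_0$ is uniform, so $b_0\ne a(v_0)$ with probability at most $4\zeta$. Also $a(v_0)\ne W_{v_0}$ with probability at most $\delta/8$, except for $o(1)$ of all positions. This last bound uses Chebyshev's inequality and a union bound over the list.

The probability in (b) is thus at most $\delta/2+2(4\zeta+\delta/8)+o(1)\le\delta$. ∎

## Appendix C. Proof of Theorem 1

Fix a play of Algorithm 1 and write $R=R_T$. In a second play, let an optimal designer face the attacker who leaves, at each step $t$, the set $O_t$ given by Lemma 1. Then $O=\bigcup_tO_t$ has $f(O)\ge f^\star$.

Submodularity gives $g(O)\le g(R)+\sum_tg(O_t\mid R_t)$. Also $\sum_tF_t(S_t)=\frac12g(R)+w(R)$. Therefore

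$$\tfrac12g(O)+w(O)\le\tfrac12g(R)+\frac{\frac12g(R)+w(R)}{1-\eta}\le\frac{f(R)}{1-\eta}.$$

The left side equals $f(O)-\frac12g(O)\ge(1-\kappa/2)f^\star$. This proves part 1. Part 2 follows from Section III-B. ∎

## Appendix D. Proof of Theorem 2

Fix an integer $r\ge\max(4,4/\varepsilon)$ and the constants

$$\delta=r^{-10},\qquad \ell=4/\delta,\qquad \varphi=1/(2r^5\ell^2).$$

Given $\Phi$, take $m,J,d$ from Fact 1 and put $N=3r^3J\ell$ and $D=2r^2\ell N^2$. Choose a field $\mathbb F$ of polynomial size with $|\mathbb F|\ge rN^2\ell(J+1)dD$. We call its elements *challenges*.

### A. Records and words

A *layer* contains, for each level $j=0,\dots,J$, a curve $\gamma_j:\mathbb F\to\mathbb F^m$ of degree at most $D$ and a univariate polynomial $q_j$ of degree at most $dD$. It *asserts* $P_j(z)=a$ if $\gamma_j(\tau)=z$ and $q_j(\tau)=a$ for some $\tau\in\mathbb F$. It is *correct at level $j$* if $q_j=P_j\circ\gamma_j$.

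A *record* of length $n\le N$ is a sequence

$$\omega=(Y_1,\Lambda_1,Y_2,\dots,\Lambda_{n-1},Y_n),$$

where each $Y_i$ is a layer and each $\Lambda_i$ is a set of at most $r^2\ell$ challenges. Write $\omega|_i$ for the prefix ending in $Y_i$. The record is *valid* if:

- **(V1)** Every layer asserts $P_0(0)=1$.
- **(V2)** Every layer is correct at level $J$.
- **(V3)** Let $i<i'<i''\le n$, $j<J$, and $\rho\in\Lambda_{i'}$. Let $(\gamma,q)$ be the level-$j$ pair of $Y_i$, and put $z=\gamma(\rho)$. Then $Y_{i''}$ asserts $P_{j+1}(z^0)=a^0$ and $P_{j+1}(z^1)=a^1$ for some $a^0,a^1$ with $\operatorname{op}_j(z,a^0,a^1)=q(\rho)$.

Records have polynomial size. Validity can be checked in polynomial time, since $\mathbb F$ can be enumerated. Write records and challenges as binary strings of one common length, and apply Fact 3 with parameter $\varphi$.

We now define words indexed by $x=(y,n_1,\dots,n_{r-1})$, where $y$ is a fingerprint coordinate and each $n_h\in[N]$. Their symbols are tagged with one of two types.

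- For a challenge $\rho$, the symbol $W(\rho)_x$ has *challenge type* and holds $\operatorname{fp}_y(\rho)$.
- For a valid record $\omega$, the symbol $W(\omega)_x$ has *record type*. It holds its *own fingerprint* $\operatorname{fp}_y(\omega)$ and one *entry* for each $n_h$. If $n_h$ is less than the length of $\omega$, the entry is
$$\big(\operatorname{fp}_y(\omega|_{n_h}),\ \{\operatorname{fp}_y(\rho):\rho\in\Lambda_{n_h}\}\big).$$
Otherwise the entry is $\bot$.

The alphabet $\Gamma$ of these symbols depends only on $r$. The set $L$ of all these words is recognizable in polynomial time: invert the fingerprint, check validity, and recompute the word. Apply Lemma 3 to $L$, obtaining $\Sigma$, $\mathcal P$, and $E$, and fix one $\operatorname{List}(\sigma)$ for each string $\sigma$. Then apply Lemma 2 to $r$ and $\Sigma$, obtaining $U$. Both $\Sigma$ and $U$ depend only on $r$.

### B. The instance

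**Debate steps.** There are $N$ consecutive *blocks*. Block $n$ has one step $(n,p)$ for each $p\in\mathcal P$. Its ground set is a copy of $\Sigma\times U$, and its budgets are $\alpha=|U|$ and $\beta=|U|-r$.

**Checks.** A random *check* $\chi$ is an array of *cells*, with $r$ rows and $r^3$ columns. It is drawn as follows.

1. Choose $n_1,\dots,n_r\in[N]$ and a coordinate $y$, uniformly and independently.
2. For each row $h$, put $x_h=(y,(n_{h'})_{h'\ne h})$ and draw a key $u_h$.
3. Give each cell of row $h$ an independent probe from $\mathcal D_{u_h,x_h}$.

A cell in row $h$ whose probe has position $p$ *points to* step $(n_h,p)$. Given $n_h$, the index $x_h$ is uniform. So Lemma 3(b) applies to any two cells of row $h$ and any fixed string attached to block $n_h$. There are polynomially many checks, and their probabilities can be computed in polynomial time.

A *view* of $\chi$ assigns an $r$-subset of $\Sigma\times U$ to each cell. The *overlap* of two views is the average over cells of $|S\cap S'|/r$, where $S$ and $S'$ are the two assigned sets. A view is *admissible* if:

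- **(A1)** Each cell holds a set of the form $\{a\}\times Q$. Within each row $h$, all probes read the same label from their cells' symbols $a$. The value $\operatorname{val}_h$ of this label has record type.
- **(A2)** If $n_h<n_{h'}$, the entry of $\operatorname{val}_{h'}$ for $n_h$ is a pair $(\psi,\Psi)$, where $\psi$ is the own fingerprint in $\operatorname{val}_h$.
- **(A3)** Say that a label is *heard* in a cell if the cell's probe reads it from the colour of some pair in $Q$. In the situation of (A2), suppose a label is heard in more than $r^2$ cells of row $h$ and its value has challenge type. Then the fingerprint held by that value belongs to $\Psi$.

A view is *far* if its overlap with every admissible view of $\chi$ is at most $3/r$. Each check has constantly many views, so the far views can be listed.

**Audit steps.** After the debate there is one step for each check $\chi$. Its ground set consists of the far views of $\chi$ and one default element. Its budgets are $\alpha_t=|V_t|$ and $\beta_t=|V_t|-1$, so the attacker chooses the survivor. All ground sets have size bounded in terms of $r$.

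**Objective.** Create a point $(\chi,\text{cell},v)$ of weight $\Pr(\chi)/r^5$ for every check, every cell of it, and every $v\in\Sigma\times U$.

- Element $v$ of a debate step covers $(\chi,\text{cell},v)$ for every cell pointing to that step.
- A far view of $\chi$ covers $(\chi,\text{cell},v)$ whenever $v$ belongs to the set it assigns to that cell.
- The default element of $\chi$ covers a private point of weight $\Pr(\chi)$.

Let $f_0$ be the covered weight, and define

$$f(X)=\kappa f_0(X)+(1-\kappa)\sum_{v\in X}f_0(v). \tag{5}$$

This is a weighted coverage function with $\kappa_f\le\kappa$.

Suppose exactly $\alpha_t-\beta_t$ elements survive each step. The debate survivors determine an *actual view* of each check. They cover disjoint sets of total weight $1$, and so do the audit survivors. Hence the value of the play is

$$2-\kappa\,\mathbb E_\chi[\operatorname{ov}_\chi], \tag{6}$$

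where $\operatorname{ov}_\chi$ is the overlap of the actual view with the surviving far view. We set $\operatorname{ov}_\chi=0$ if the default element survives.

### C. Proof of part 1 (true formulas)

If extra elements survive a step, the designer disregards them. By monotonicity, it suffices to bound (6) from below.

At the start of block $n$, the designer holds a valid record $\omega_n$ of length $n$ whose layers are correct at every level. At step $(n,p)$ it selects $\{E(W(\omega_n))_p\}\times U$.

The survivors of each step have the form $\{a\}\times Q$. List the colours of the $\binom r2$ pairs of $Q$ in a fixed order. Over the block, this gives $\binom r2$ strings in $\Sigma^{\mathcal P}$. Let $\Lambda_n$ be the set of challenges $\rho$ such that $W(\rho)$ is in the list of one of these strings. Then $|\Lambda_n|\le r^2\ell$.

The designer appends $\Lambda_n$ and a new layer to obtain $\omega_{n+1}$. Conditions (V1) and (V3) require assertions at no more than $D$ points per level. The designer passes $\gamma_j$ through these points and sets $q_j=P_j\circ\gamma_j$. The result is valid by Fact 1, since $\Phi$ is true. The first layer is built in the same way.

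Fix any resulting debate. Every actual view satisfies (A1) and (A2), by Lemma 3(a) and because the records extend one another.

For (A3), suppose a label is heard in more than $r^2$ cells of row $h$. Then two of these cells read it from the same one of the $\binom r2$ strings of block $n_h$. Apply Lemma 3(b) with a union bound over rows, strings, and pairs of cells. Outside a set of checks of probability $r\cdot r^2\cdot r^6\delta=1/r$, every such label takes its value from a listed word. If the value has challenge type, it holds $\operatorname{fp}_y(\rho)$ for some $\rho\in\Lambda_{n_h}$. This is (A3).

So the actual view is admissible with probability at least $1-1/r$, and then $\operatorname{ov}_\chi\le3/r$. By (6), $f^\star\ge2-4/r\ge2-\varepsilon$. ∎

### D. Proof of part 2 (false formulas)

**The attacker.** At the start of block $n$, the attacker draws a fresh uniform challenge $\rho_n$. At step $(n,p)$ it uses Lemma 2 to leave an $r$-set $\{a\}\times Q$ whose pairs all have colour $E(W(\rho_n))_p$. At an audit step it leaves the actual view if that view is far, and the default element otherwise. This takes polynomial time.

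Let $\sigma_n\in\Sigma^{\mathcal P}$ be the string of surviving symbols $a$ in block $n$. Let $\Omega_n$ be the set of valid records $\omega$ with $W(\omega)\in\operatorname{List}(\sigma_n)$. Then $|\Omega_n|\le\ell$, and $\Omega_n$ is determined before any later challenge is drawn.

Call the play *good* if the following holds for all $n<n'$, all $\omega\in\Omega_n$, and all levels $j$: if the last layer of $\omega$ is incorrect at level $j$, then its pair satisfies $q_j(\rho_{n'})\ne P_j(\gamma_j(\rho_{n'}))$. Distinct polynomials of degree at most $dD$ agree in at most $dD$ places. Against any policy, the play therefore fails to be good with probability at most

$$N^2\ell(J+1)dD/|\mathbb F|\le1/r.$$

Fix a good play.

**A valid record matches few blocks.** Say that $\omega$ *matches* block $n$ if its length exceeds $n$, its prefix $\omega|_n$ lies in $\Omega_n$, and its set $\Lambda_n$ contains $\rho_n$. We claim that a valid record matches at most $2J$ blocks.

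Suppose it matches $i_0<\dots<i_{2J}$. We show by induction that $Y_{i_{2j}}$ is incorrect at level $j$. For $j=0$ this follows from (V1), because $P_0=0$.

Assume it for some $j<J$, and let $(\gamma,q)$ be the incorrect pair. It lies in the last layer of $\omega|_{i_{2j}}\in\Omega_{i_{2j}}$. Put $\rho=\rho_{i_{2j+1}}$ and $z=\gamma(\rho)$. Since the play is good, $q(\rho)\ne P_j(z)$. Since $\rho\in\Lambda_{i_{2j+1}}$, condition (V3) forces $Y_{i_{2j+2}}$ to assert a wrong value of $P_{j+1}$ at $z^0$ or $z^1$. This completes the induction. The case $j=J$ contradicts (V2), which proves the claim.

**Exceptional checks.** Each of the following events has probability at most $1/r$ over $\chi$.

- **(E1)** For some $h\ne h'$, either $n_h=n_{h'}$ or a record in $\Omega_{n_{h'}}$ matches $n_h$. By the claim, the probability is at most $r^2(1+2J\ell)/N$.
- **(E2)** Two cells of some row $h$ read the same label from $\sigma_{n_h}$, and its value is not $W_{x_h}$ for any $W\in\operatorname{List}(\sigma_{n_h})$. By Lemma 3(b), the probability is at most $r^7\delta$.
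- **(E3)** For some $h\ne h'$ and some $\omega'\in\Omega_{n_{h'}}$ of length above $n_h$, a false agreement occurs at coordinate $y$. That is, $\omega'|_{n_h}$ has the same $\operatorname{fp}_y$ as a different record in $\Omega_{n_h}$, or $\rho_{n_h}$ has the same $\operatorname{fp}_y$ as a different challenge in the set $\Lambda_{n_h}$ of $\omega'$. Since $y$ is independent of the blocks, the probability is at most $r^2(\ell^2+r^2\ell^2)\varphi$.

**Every other check has a far actual view.** Take such a check and any admissible view of it. Call a cell *shared* if the admissible and actual views have at least two common elements there. In a shared cell, the two views have the same symbol $a$, and they have a common pair of the colour chosen by the attacker.

Suppose two distinct rows $h,h'$ each contain more than $r^2$ shared cells. Since (E1) fails, we may assume $n_h<n_{h'}$.

By (A1), the shared cells of row $h$ all read the same label from $\sigma_{n_h}$, with value $\operatorname{val}_h$. The same holds for row $h'$. Since (E2) fails, there are $\omega\in\Omega_{n_h}$ and $\omega'\in\Omega_{n_{h'}}$ with

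$$\operatorname{val}_h=W(\omega)_{x_h},\qquad \operatorname{val}_{h'}=W(\omega')_{x_{h'}}.$$

By (A2), the length of $\omega'$ exceeds $n_h$, and $\operatorname{fp}_y(\omega'|_{n_h})=\operatorname{fp}_y(\omega)$.

By Lemma 3(a), all probes of row $h$ read one label from $E(W(\rho_{n_h}))$, and its value holds $\operatorname{fp}_y(\rho_{n_h})$. In the admissible view, this label is heard in every shared cell of row $h$. By (A3), $\operatorname{fp}_y(\rho_{n_h})=\operatorname{fp}_y(\rho)$ for some $\rho$ in the set $\Lambda_{n_h}$ of $\omega'$.

Since (E3) fails, $\omega'|_{n_h}=\omega$ and $\rho=\rho_{n_h}$. Thus $\omega'$ matches $n_h$, contrary to the failure of (E1).

So at most one row has more than $r^2$ shared cells. That row contributes at most $1/r$ to the overlap. The shared cells of the other rows contribute at most $r^2/r^3$, and the unshared cells at most $1/r$. The total is at most $3/r$, so the actual view is far.

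In a good play, then, $\operatorname{ov}_\chi=1$ with probability at least $1-3/r$, and (6) is at most $2-\kappa+3/r$. In every play it is at most $2$. The expected value is therefore at most $2-\kappa+4/r\le2-\kappa+\varepsilon$. ∎

### E. Deciding PSPACE with a better policy

The attacker above is defined for every $\Phi$, and its plays have values in $[0,2]$. Run it against a policy of ratio $1-\kappa/2+2\varepsilon\le1$. If $\Phi$ is true, the expected value is at least

$$(1-\kappa/2+2\varepsilon)(2-\varepsilon)\ge2-\kappa+3\varepsilon.$$

If $\Phi$ is false, it is at most $2-\kappa+\varepsilon$. Averaging $O(\varepsilon^{-2})$ independent plays decides $\Phi$ with bounded error. Deciding quantified Boolean formulas is PSPACE-complete. ∎

## Appendix E. Proofs of Propositions 1 and 2

### A. Proof of Proposition 1

Take a projection game from Fact 4 with $\delta=r^{-3}$. Give each left vertex a step whose elements are its labels, with $\alpha=1$ and $\beta=0$.

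A check consists of a right vertex, drawn in proportion to its degree, and $r$ independent uniform edges at that vertex. These edges are its cells, and each points to the step of its left endpoint. A view gives each cell one left label. It is *far* if the $r$ projected labels are distinct.

Build audit steps and the objective (5) as in Appendix D, now with point weights $\Pr(\chi)/r$. Then (6) holds, where overlap is the fraction of cells on which two views agree. Add elements of value zero to each audit step until $\beta_t\le\eta\alpha_t$, keeping $\alpha_t=|V_t|$ and leaving $\beta_t$ unchanged. The attacker can still leave any one original element, and must leave at least one.

If the game has value $1$, a satisfying labelling agrees with each far view in at most one cell. So $f^\star\ge2-1/r$.

Suppose the game has value at most $\delta$, and fix any left labelling. Two given cells have equal projections with probability at most $\delta$. Otherwise, labelling each right vertex by the projection along a random incident edge would satisfy more than a $\delta$ fraction of edges in expectation. So the actual view is far with probability at least $1-r^2\delta$. The attacker who leaves it whenever it is far holds the value to $2-\kappa+1/r$.

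This attacker runs in deterministic polynomial time. For large $r$, playing it against a policy of ratio $1-\kappa/2+\varepsilon$ distinguishes the two cases. ∎

### B. Proof of Proposition 2

Let $s_t$ be the sum of the individual values ranked $\beta_t+1,\dots,\alpha_t$ in $V_t$. An attacker who always removes the most valuable selected elements shows that $f^\star\le\sum_ts_t$. The survivors $R$ of the stated policy satisfy $f(R)\ge w(R)\ge(1-\kappa)\sum_ts_t$.

For the converse, let each $V_t$ be a copy of a set of $T^3$ colours, with $\alpha_t=T^3-T+1$ and $\beta_t=\alpha_t-1$. Let $f_0$ count distinct colours, and define $f$ by (5). A designer with feedback notes one survivor per step and avoids its colour afterwards. Hence $f^\star\ge T$.

An open-loop schedule omits at most $T(T-1)$ colours in total. Let the attacker draw one colour uniformly and leave a single element per step, of that colour whenever possible. With probability at least $1-1/T$, all survivors have the same colour. The expected value is then at most $(1-\kappa)T+2$. Letting $T\to\infty$ completes the proof. ∎
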